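# A superlinearly convergent interior-point ℓ₁-penalty method for smooth problems with degeneracy of finite order

Claude

*Autonomous unpublished manuscript*

**Abstract**

The interior-point ℓ₁-penalty method of Gould, Orban and Toint is modified by tying the penalty parameter to the infeasibility, adding a vanishing proximal term, and extrapolating in fractional powers of the barrier parameter. The analysis assumes $C^\infty$ data and coercive barrier functions, and holds for almost every proximal centre. If the iterates have a limit point of finite order, meaning that a criticality measure grows at least like some power of the distance from it, then the whole normalized primal-dual sequence converges with any prescribed Q-order. No constraint qualification, strict complementarity, second-order condition or analyticity is needed, and the limit may be infeasible or have no multipliers. Ultimately each iteration requires one factorization and a bounded, problem-dependent number of solves and first-derivative evaluations. Finite order holds at every point of every member of almost every finite-parameter family of problems. Finally, suppose that the objective is bounded below, the constraints grow at most exponentially, and the solution set is nonempty, compact and satisfies a Hölder growth condition of any order. Then a variant that makes finitely many grid searches converges equally fast to a global minimizer. The results are asymptotic and assume exact arithmetic.

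## 1 Introduction

We consider the problem

$$\underset{x\in\mathbb R^n}{\text{minimize}}\ \ f(x)\quad\text{subject to}\quad c_{\mathcal E}(x)=0\ \text{ and }\ c_{\mathcal I}(x)\ge0, \tag{1.1}$$

which has $m\ge1$ smooth, possibly nonconvex, constraints. Their violation is measured by

$$\vartheta^{\rm P}(x)=\sum_{i\in\mathcal E}|c_i(x)|+\sum_{i\in\mathcal I}\max[-c_i(x),0].$$

Gould, Orban and Toint (2003) introduce elastic variables $s$, put $\vartheta(x,s)=\sum_{i\in\mathcal E}[c_i(x)+2s_i]+\sum_{i\in\mathcal I}s_i$, and approximately minimize

$$\phi^{\rm B}(x,s;\mu,\nu)=f(x)+\nu\vartheta(x,s)-\mu\sum_i\log(c_i(x)+s_i)-\mu\sum_i\log s_i$$

as $\mu\downarrow0$. Their main result, Theorem 4.6, says that a limit point is first-order critical for (1.1) if $\nu$ stays bounded, and for $\vartheta^{\rm P}$ otherwise. It gives neither convergence of the sequence nor a rate. Their Theorem 4.9 gives any Q-order below two, provided that the limit is feasible and satisfies linear independence, strict complementarity and strong second-order sufficiency.

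In this paper we obtain convergence of the whole sequence, with any prescribed Q-order, in *both* alternatives of their main result. We assume that the data are $C^\infty$, that the subproblems are coercive, and that one parameter of the method avoids a null set. In place of regularity, we only ask that a criticality measure grow like *some* power of the distance from one limit point. The method does not know this power, and it evaluates no derivatives beyond the second.

Section 2 describes the reformulation and Section 3 the algorithm. Our main result, Theorem 4.7, is proved in Section 4. It also covers non-isolated limits when the data are, for example, analytic or quasianalytic. Section 5 shows that the growth assumption holds throughout almost every parametric family. Section 6 treats compact, possibly non-isolated, solution sets under Hölder growth, and obtains a global minimizer. Limitations are discussed in Section 7.

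Fast convergence is known under several particular forms of degeneracy. Vicente and Wright (2002) dispense with linear independence, and Izmailov and Solodov (2012) with constraint qualifications, but both keep second-order hypotheses. Byrd, Curtis and Nocedal (2010) and Dai, Liu and Sun (2018) converge rapidly to regular infeasible points. Lee and Wright (2026) allow Hölder error bounds with restricted exponents. De Marchi and Themelis (2024) develop a general penalty-barrier framework with implicit elastics.

Extrapolation of barrier trajectories goes back to Fiacco and McCormick (1968); see Heeman and Forsgren (2025) for a recent analysis. Fitting fractional power series to a path is the endgame of Morgan, Sommese and Wampler (1992). Such series have given superlinear methods for complementarity problems (Stoer, Wechs and Mizuno, 1998), semidefinite programs (Mohammad-Nezhad, Sampourmahani and Terlaky, 2026) and corank-one polynomial systems (Karapetyants, Kolmogorov and Zapata, 2026). Basu and Mohammad-Nezhad (2025) study convergence and reparametrization of central paths for polynomial and definable programs. These are the closest results we know, and they rely on algebraic, analytic or definable structure.

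Our central step is to produce a fractional expansion, and a method that finds it, without such structure. We use a generic centre as in Chow, Mallet-Paret and Yorke (1978), a quantitative Sard argument (see Yomdin and Comte, 2004), and the rescaling behind the implicit function theorem of Tougeron (1972).

## 2 A smooth reformulation with an implicit penalty parameter

### 2.1 The reformulation

Fix $\nu_{\min}\ge1$, a centre $w\in\mathbb R^n$ and an exponent $\sigma\in\{1,\frac12,\frac13,\dots\}$. The choice $\sigma=1$ suffices until Section 6. For $s>0$ and $c(x)+s>0$, let

$$\phi(x,s;\mu)=\phi^{\rm B}(x,s;\mu,\nu_{\min})+\frac{\vartheta(x,s)^2}{2\mu}+\frac{\mu^\sigma}{2}\|x-w\|^2,\qquad \psi(x;\mu)=\min_s\phi(x,s;\mu). \tag{2.1}$$

Apart from the proximal term, the gradient of $\phi$ is that of $\phi^{\rm B}$ with penalty parameter $\nu=\nu_{\min}+\vartheta(x,s)/\mu$.

### 2.2 Notation and definitions

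#### 2.2.1 The primal-dual system

Norms are Euclidean unless marked otherwise. We write $J$ for the Jacobian of $c$, $e$ for the vector of ones, and $\delta$ for the vector with ones on $\mathcal E$ and zeros on $\mathcal I$. Let $\zeta=(s,y,u,\nu)$, $v=(x,\zeta)$ and $\lambda=y-\nu\delta$. With $Y={\rm diag}(y)$ and $U={\rm diag}(u)$, define

$$\Psi(\zeta;b,\mu)=\begin{bmatrix}\nu(e+\delta)-y-u\\ Y(b+s)-\mu e\\ Us-\mu e\\ \mu(\nu-\nu_{\min})-\delta^Tb-(e+\delta)^Ts\end{bmatrix},\qquad
\Phi(v;\mu)=\begin{bmatrix}\nabla f(x)-J(x)^T\lambda+\mu^\sigma(x-w)\\ \Psi(\zeta;c(x),\mu)\end{bmatrix}.$$

We call $v$ *interior* if $(c(x)+s,s,y,u)>0$. By inspection, for bounded $x$ and $\|v\|=O(\mu^{-2})$,

$$\text{the first and second derivatives of }\Phi\text{ with respect to }(v,\mu)\text{ are }O(\mu^{-2}). \tag{2.2}$$

#### 2.2.2 Points of finite order

Our criticality measure is

$$\chi(x)=\min\Big\{\|\rho\nabla f(x)-J(x)^T\lambda\|+\rho\,\vartheta^{\rm P}(x)+\big[\vartheta^{\rm P}(x)+\lambda^Tc(x)\big]\Big\}, \tag{2.3}$$

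where the minimum is over $\rho\ge0$ and $\lambda$ with $\lambda_{\mathcal I}\ge0$ and $\max(\rho,\|\lambda\|_\infty)=1$. The bracketed term is nonnegative, and it vanishes exactly when

$$\lambda_i=1\ \text{ if }c_i(x)<0,\qquad \lambda_i=-\delta_i\ \text{ if }c_i(x)>0. \tag{2.4}$$

Recall that $x$ is first-order critical for $\vartheta^{\rm P}$ if $J(x)^T\lambda=0$ for some $\lambda$ with $-\delta\le\lambda\le e$ that satisfies (2.4). Thus $\chi(x)=0$ if and only if $x$ is a feasible Fritz John point or an infeasible critical point of $\vartheta^{\rm P}$.

**Definition 1.** *A point $x^*$ has* finite order *if there is an $M$ such that $\chi(x)\ge\|x-x^*\|^M$ for all $x$ near $x^*$.*

For example, the problem of minimizing $x$ subject to $-x^2\ge0$ has no multipliers, but $\chi(x)\ge|x|^3$ near zero.

#### 2.2.3 Semialgebraic sets

We use the following standard facts (Bochnak, Coste and Roy, 1998; for the volume bound, Yomdin and Comte, 2004).

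- **(S1)** A semialgebraic subset of $\mathbb R$ is a finite union of points and intervals. As $\mu\downarrow0$, a semialgebraic function of $\mu$ is bounded by a power of $1/\mu$. If it tends to zero, it is bounded by a positive power of $\mu$.
- **(S2)** A semialgebraic set of pairs $(\mu,v)$ whose fibre over each $\mu$ is discrete is, over some interval $(0,\bar\mu)$, a finite union of graphs of continuous semialgebraic functions with monotone components.
- **(S3)** Each such function is, for some integer $q\ge1$, a meromorphic function of $\mu^{1/q}$ near zero.
- **(S4)** A continuous semialgebraic function $X\ge0$ with zero set $\Sigma\neq\emptyset$ satisfies ${\rm dist}(\cdot,\Sigma)^M\le CX$ on each compact set, for some $M$ and $C$. The $\epsilon$-neighbourhood of a bounded semialgebraic set of codimension at least $n$ has volume $O(\epsilon^n)$.

Facts (S1) and (S2) also hold for sets and functions definable in any polynomially bounded o-minimal structure (van den Dries and Miller, 1996). Analytic functions, and functions in a quasianalytic Denjoy–Carleman class, are locally definable in such structures (Rolin, Speissegger and Wilkie, 2003).

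### 2.3 Assumptions and basic results

**A1** The functions $f$ and $c$ are $C^\infty$ on $\mathbb R^n$.

**A2** The function $\psi(\cdot;\mu)$ has bounded level sets for all $\mu\in(0,\frac12]$, $\sigma$ and $w$.

Assumption A2 only serves to make the inner iteration finite. It holds if $\phi^{\rm B}$ is bounded below, as Gould et al. assume for that purpose. It also holds if

$$\inf f>-\infty\quad\text{and}\quad\log(1+\|c(x)\|)=O(1+\|x\|). \tag{2.5}$$

Indeed, writing $\vartheta=\vartheta(x,s)$, we have $\log s_i\le\vartheta$ and $\log(c_i+s_i)\le\log(1+\|c\|)+\vartheta$. Hence (2.5) gives

$$\phi\ge f(x)+(\nu_{\min}-2m\mu)\vartheta+\frac{\vartheta^2}{2\mu}+\frac{\mu^\sigma}2\|x-w\|^2-C\mu(1+\|x\|). \tag{2.6}$$

We first show that the implicit variables are well behaved.

**Lemma 2.1.** *For every $b\in\mathbb R^m$ and $\mu>0$, the map $\Psi(\cdot;b,\mu)$ has exactly one zero $\zeta(b,\mu)$ with $(b+s,s,y,u)>0$. The matrix $\nabla_\zeta\Psi$ is nonsingular there, and $\zeta(b,\mu)$ is $C^\infty$ and semialgebraic. At $v=(x,\zeta(c(x),\mu))$ we have $\Phi(v;\mu)=(\nabla\psi(x;\mu),0)$, and $\nabla^2\psi$ is the Schur complement of $\nabla_\zeta\Psi$ in $\nabla_v\Phi$.*

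**Proof.** The last three blocks of $\Psi=0$ define $y$, $u$ and $\nu$ in terms of $s$. The first block then says that $\nabla_s\phi=0$, with $b$ in place of $c(x)$. As a function of $s$, $\phi$ is strictly convex and tends to infinity both at the boundary of its domain and at infinity. This gives existence and uniqueness.

A null vector $(d_s,d_y,d_u,d_\nu)$ of $\nabla_\zeta\Psi$ satisfies

$$\mu d_\nu^2=d_\nu(e+\delta)^Td_s=(d_y+d_u)^Td_s=-\sum_i\Big(\frac{y_i}{b_i+s_i}+\frac{u_i}{s_i}\Big)(d_s)_i^2.$$

Thus $d_\nu$ and $d_s$ vanish, and then so do $d_y$ and $d_u$. The other claims follow from the implicit function theorem and the fact that $\Psi$ is polynomial. □

For given $\nu$, each $s_i$ solves a quadratic equation. Computing $\zeta(b,\mu)$ therefore amounts to solving one scalar equation in $\nu$, and we assume that this is done exactly.

**Lemma 2.2.** *Let $0<\mu\le\frac12$, and let $v$ be interior with $\|\Phi(v;\mu)\|\le\mu^2$. Then $\nu\ge\frac12$, $y_i,u_i\le3\nu$, and*

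$$\vartheta^{\rm P}(x)\le\vartheta(x,s)\le\mu\nu,\qquad \mu\nu=\vartheta^{\rm P}(x)+O(\mu),\qquad -\lambda^Tc(x)\ge(\nu-\mu^2)\vartheta(x,s)-3m\mu. \tag{2.7}$$

*For bounded $x$, the vector $s$ is bounded, $\|v\|=O(1/\mu)$, and the components of $(c(x)+s,s,y,u)$ are at least a positive multiple of $\mu^2$.*

**Proof.** Since $\vartheta\ge\|s\|_1>0$, the last equation gives $\nu\ge\frac12$ and $\vartheta\le\mu\nu$. The first block $\Psi_1$ of $\Psi$ then gives $\nu/2\le y_i+u_i\le3\nu$. The products $(c_i+s_i)y_i$ and $s_iu_i$ lie in $[\mu/2,3\mu/2]$, so $\min(c_i+s_i,s_i)\le6\mu/\nu$. Hence

$$0\le\vartheta-\vartheta^{\rm P}=\sum_i(1+\delta_i)\min(c_i+s_i,s_i)\le24m\mu.$$

Together with the last equation, this gives $\mu\nu=\vartheta^{\rm P}+O(\mu)$. The final inequality in (2.7) follows from the identity

$$-\lambda^Tc=\nu\vartheta-y^T(c+s)-u^Ts-\Psi_1^Ts.$$

The remaining claims follow from these bounds and the lower bound $\mu/2$ on the products. □

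We also record a standard consequence of applying the contraction principle to $v\mapsto v-G^{-1}F(v)$.

**Lemma 2.3.** *Let $F$ be continuously differentiable and satisfy $\|G^{-1}\|\,\|\nabla F-G\|\le\frac12$ on a closed ball with centre $v$ and radius $\epsilon$. Then $\|\nabla F^{-1}\|\le2\|G^{-1}\|$ and $\|v'-v''\|\le2\|G^{-1}\|\,\|F(v')-F(v'')\|$ on the ball. If also $\|G^{-1}F(v)\|\le\epsilon/2$, the ball contains a zero of $F$.*

## 3 The full algorithm

Choose the desired order $\tau>1$ and $\mu_1\in(0,\frac12]$, and let $\mu_{k+1}=\mu_k^\tau$.

### 3.1 The inner iteration

A *starting point with index $j$* is a vector

$$v^j=\big(x^j,\zeta(c(x^j),\mu_j)\big)\quad\text{such that}\quad\|\nabla\psi(x^j;\mu_j)\|\le\mu_j^{\,j+1}. \tag{3.1}$$

Under A1 and A2, a standard monotone trust-region or linesearch method applied to $\psi(\cdot;\mu_j)$ finds one in finitely many steps.

### 3.2 Extrapolation

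From a starting point, we try to follow the trajectory by treating $\mu v$ as a polynomial in $t=\mu^{1/p}$. For a vector polynomial $\pi(t)=\sum_la_lt^l$, write $|\pi|_t=\sum_l\|a_l\|t^l$.

**Algorithm 3.1: The run of order $p$ from $v^j$**

**Step 0.** Set $r=p\lceil\tau(p+2)\rceil$, $T=(p+1)r$ and $k=j$. Write $t_k=\mu_k^{1/p}$.

**Step 1.** Factorize $G=\nabla_v\Phi(v^k;\mu_k)$. The run *fails* if $G$ is singular. For $i=0,\dots,r-1$, let $\mu_{k,i}=\mu_k(1-i\mu_k^p/r)$, and obtain $v^{k,i}$ from $v^k$ by $T$ steps of

$$v\leftarrow v-G^{-1}\Phi(v;\mu_{k,i}). \tag{3.2}$$

**Step 2.** Let $\pi_k$ be the polynomial of degree less than $r$ with $\pi_k(\mu_{k,i}^{1/p})=\mu_{k,i}v^{k,i}$ for all $i$. Set $v^{k+1}=\pi_k(t_{k+1})/\mu_{k+1}$.

**Step 3.** Accept $v^{k+1}$, increment $k$ and return to Step 1 if

$$v^{k+1}\text{ is interior and }\|\Phi(v^{k+1};\mu_{k+1})\|\le\mu_{k+1}^2, \tag{3.3a}$$
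$$\|x^{k+1}-x^j\|\le1/j,\quad\text{and} \tag{3.3b}$$
$$k=j\ \text{ or }\ |\pi_k-\pi_{k-1}|_{t_k}\le\mu_k^3. \tag{3.3c}$$

Otherwise the run fails.

One iteration of a run needs one Hessian of the Lagrangian, one factorization, and at most $rT+1$ solves and evaluations of $(\nabla f,c,J)$.

### 3.3 The outer iteration

**Algorithm 3.2: Outer iteration**

**Step 0.** Set $j=1$.

**Step 1.** Use the inner iteration to find a starting point $v^j$. This is iterate $j$.

**Step 2.** For $p=1,\dots,j$ in turn, perform the run of order $p$ from $v^j$ until it fails. Whenever a run accepts a point whose index $k$ has not been reached before, that point becomes iterate $k$.

**Step 3.** Let $j$ be the first index not yet reached, and return to Step 1.

There are two possibilities. Either Step 1 is executed infinitely often and every run fails, or some run is infinite and supplies all but finitely many iterates. Every iterate satisfies the hypotheses of Lemma 2.2.

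## 4 Convergence analysis

Constants in $O(\cdot)$ may depend on the problem, the parameters and $p$, but never on $j$, $k$ or $\mu$.

### 4.1 Properties of the inner iteration

However degenerate the problem is, starting points are only polynomially ill-conditioned for almost every centre.

**Lemma 4.1.** *Under A1, almost every $w$ has the following property. For all $\sigma$ and $R$ there is an integer $N\ge4$ such that, for all large $j$, every starting point with $\|x^j\|\le R$ satisfies*

$$\|\nabla_v\Phi(v^j;\mu_j)^{-1}\|\le\mu_j^{-N}. \tag{4.1}$$

**Proof.** It suffices to treat one $\sigma$ and one integer $R$. Write $\nabla\psi(x;\mu)=\mu^\sigma(\Gamma_\mu(x)-w)$, where $\Gamma_\mu$ does not depend on $w$. By Lemma 2.1 and (S1), the function $\zeta(b,\mu)$, its first two derivatives in $b$, and $\nabla_\zeta\Psi^{-1}$ are bounded by a power of $1/\mu$ for bounded $b$. So, for some $N_1$ and all small $\mu$, the first two derivatives of $\Gamma_\mu$ are bounded by $L=\mu^{-N_1}$ when $\|x\|\le R+1$.

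Put $h=\mu L^{-n}$. Call $x$ bad if $\|x\|\le R$ and $\nabla\Gamma_\mu(x)$ has a singular value at most $h$. Let $W_\mu$ be the set of points within $h^2$ of the image of a bad point.

Cover the ball of radius $R$ by $O(h^{-n})$ cubes of side $h$. By Taylor's theorem, the image of a cube containing a bad point has diameter $O(Lh)$ and lies within $O(Lh^2)$ of a hyperplane. Hence

$${\rm vol}(W_\mu)=O(h^{-n}L^nh^{n+1})=O(\mu).$$

Since $\sum_j\mu_j<\infty$, almost every $w$ lies in only finitely many $W_{\mu_j}$.

For such $w$ and large $j$, (3.1) gives $\|\Gamma_{\mu_j}(x^j)-w\|\le h^2$, so $x^j$ is not bad. Thus $\nabla^2\psi(x^j;\mu_j)^{-1}$ is bounded by a power of $1/\mu_j$. Block inversion, Lemma 2.1 and (2.2) now give (4.1). □

We call a centre with this property *admissible*.

**Lemma 4.2.** *Starting points with bounded $x^j$ satisfy $\chi(x^j)=O(\mu_j^\sigma)$.*

**Proof.** Since $\Psi=0$, we have $\omega:=\max(1,\|\lambda\|_\infty)\le\nu$. Suppose that $\|\lambda\|_\infty\le\nu/2$. Then $u_i\ge\nu/2$ for all $i$, and $y_i\ge\nu/2$ for $i\in\mathcal E$. It follows that $\vartheta=\mu\sum_i(\delta_i/y_i+1/u_i)\le4m\mu$, and so $\nu\le\nu_{\min}+4m$. In all cases, therefore, $\nu\le(\nu_{\min}+4m)\omega$.

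Now use the pair $(1/\omega,\lambda/\omega)$ in (2.3). The first term is $O(\mu^\sigma)$ by (3.1). By (2.7), the second is at most $\mu\nu/\omega=O(\mu)$, and the third is at most $\mu^2\vartheta+3m\mu$. □

### 4.2 Convergence of the outer iteration

We next recover the dichotomy of Gould et al. for our method. We say that the *error bound* holds at a feasible point if, near that point, the distance to the feasible set is $O(\vartheta^{\rm P}(x))$. The last assertion below parallels a result of Andreani, Haeser, Prado and Secchin (2025) for augmented Lagrangians.

**Theorem 4.3.** *Suppose that A1–A2 hold and that $x^k\to x^*$ along a subsequence $\mathcal K$. If $\{\nu^k\}_{\mathcal K}$ is bounded, then $x^*$ is a KKT point of (1.1), and every limit point of $\{\lambda^k\}_{\mathcal K}$ is a multiplier. If $\{\nu^k\}_{\mathcal K}\to\infty$, then $x^*$ is first-order critical for $\vartheta^{\rm P}$, and either $x^*$ is infeasible or the error bound fails there.*

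**Proof.** In the first case, (2.7) gives $\vartheta(x^k,s^k)\to0$. Hence $x^*$ is feasible and $s^k\to0$. The $y^k$ are bounded, and the KKT conditions follow on taking limits in $\Phi(v^k;\mu_k)\to0$.

In the second case, let $(\bar s,\bar y,\bar u)$ be a limit point of $(s^k,y^k/\nu^k,u^k/\nu^k)$, and put $\bar\lambda=\bar y-\delta$. Dividing $\Phi$ by $\nu^k$ and taking limits gives

$$J(x^*)^T\bar\lambda=0,\qquad\bar\lambda=e-\bar u,\qquad(c_i(x^*)+\bar s_i)\bar y_i=\bar s_i\bar u_i=0.$$

Thus $-\delta\le\bar\lambda\le e$ and (2.4) holds, so $x^*$ is critical for $\vartheta^{\rm P}$.

Suppose in addition that $x^*$ is feasible and the error bound holds. Let $\bar x^k$ be a feasible point nearest to $x^k$. Put $d_k=\|\bar x^k-x^k\|$ and $\vartheta_k=\vartheta(x^k,s^k)$, so that $d_k\to0$ and $d_k=O(\vartheta_k)$. We have $(\lambda^k)^Tc(\bar x^k)\ge0$, and $J(x^k)^T\lambda^k$ is bounded. Therefore (2.7) gives

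$$(\nu^k-\mu_k^2)\vartheta_k-3m\mu_k\le(\lambda^k)^T\big(c(\bar x^k)-c(x^k)\big)=O(d_k+\nu^kd_k^2)=o(\nu^k)\vartheta_k.$$

Hence $\vartheta_k/\mu_k\to0$, and the last equation of $\Phi$ shows that $\nu^k$ is bounded. This is a contradiction. □

### 4.3 Fast asymptotic convergence

To treat bounded and unbounded multipliers together, we use the normalized vector

$$z(v)=(x,\ s,\ y/\nu,\ u/\nu,\ 1/\nu),\qquad z^k=z(v^k).$$

We first show that the tests (3.3) by themselves force any infinite run to converge rapidly.

**Lemma 4.4.** *Along an infinite run there are $z^*$, $d\ne0$, $\hat\nu>0$, $\alpha\in(0,1]$ and $\kappa\in[0,1]$ such that*

$$z^k=z^*+\mu_k^\alpha\big(d+o(1)\big)\quad\text{and}\quad\nu^k=\mu_k^{-\kappa}\big(\hat\nu+o(1)\big). \tag{4.2}$$

*Each component of $z^k-z^*$ is either $o(\mu_k)$ or asymptotic to a nonzero multiple of a positive power of $\mu_k$.*

**Proof.** Let $a_l^k$ be the coefficients of $\pi_k$. By (3.3c), $\|a_l^k-a_l^{k-1}\|\le t_k^{3p-l}$. For $l<3p$, the $a_l^k$ therefore converge to some $a_l$, with error $O(t_{k+1}^{3p-l})$. For $l\ge3p$, we have $\|a_l^k\|=O(k\,t_{k+1}^{3p-l})$. Hence

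$$v^k=\Pi(t_k)+O(k\mu_k^2)=\Pi(t_k)+o(\mu_k),\qquad\text{where }\ \Pi(t)=\sum_{l<3p}a_lt^{l-p}.$$

Since $\nu^k\ge\frac12$, the leading term of the last component of $\Pi$ gives the second part of (4.2).

By (3.3b) and Lemma 2.2, $z^k$ is bounded and $z^k=z(\Pi(t_k))+o(\mu_k)$. The rational function $z(\Pi(t))$ is thus bounded along $t_k\to0$, and so it is analytic at zero. Let $z^*$ be its value there.

We claim that $\|z^k-z^*\|$ is at least a positive multiple of $\mu_k$. If $\kappa=0$, then $s^k\to0$ while $s_i^k\ge\mu_k/(6\nu^k)$. If $\kappa>0$, then $1/\nu^k\to0$ while $\nu^k=O(1/\mu_k)$. This proves the claim.

The Taylor series of $z(\Pi(t))-z^*$ must therefore have a nonzero term of degree at most $p$, and its leading term gives (4.2). The same series gives the statement on components. □

It remains to show that some run is infinite. The next lemma is the key step. It says that approach to a point at any polynomial rate, even along a subsequence, forces the existence of a trajectory that is smooth in a root of $\mu$.

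**Lemma 4.5.** *Suppose that A1 holds, $w$ is admissible and $\sigma$ is fixed. Let $v^j$, $j\in\mathcal J$, be infinitely many starting points with*

$$\|x^j-x^*\|=O(\mu_j^\gamma)\quad\text{for some }x^*\text{ and }\gamma>0. \tag{4.3}$$

*Then there are integers $q$ and $N$, and a curve $\bar v(\mu)$ of interior zeros of $\Phi(\cdot;\mu)$ defined for small $\mu>0$, such that*

1. *$\mu\bar v(\mu)$ is a $C^\infty$ function of $\mu^{1/q}$ near zero, and $\bar x(\mu)=x^*+O(\mu^{1/q})$;*
2. *$\|\nabla_v\Phi(\bar v(\mu);\mu)^{-1}\|=O(\mu^{-N})$; and*
3. *$\|v^j-\bar v(\mu_j)\|\le\mu_j^{\,j-N}$ for infinitely many $j\in\mathcal J$.*

**Proof.** After decreasing $\gamma$ and discarding finitely many indices, we may assume that $\gamma\le1$ is rational and $\|x^j-x^*\|\le\mu_j^\gamma$. Take $N$ from Lemma 4.1.

*A polynomial problem.* Define $\hat\Phi$ as $\Phi$, but with $f$ and $c$ replaced by their Taylor polynomials of degree $D$ at $x^*$, where $\gamma(D-1)\ge4N+2$. Then

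$$\|\Phi-\hat\Phi\|+\|\nabla_v\Phi-\nabla_v\hat\Phi\|=O(\mu^{4N})\quad\text{on }\ \Omega_\mu=\{v:\|x-x^*\|\le2\mu^\gamma,\ \|v\|\le\mu^{-2}\}. \tag{4.4}$$

The set

$$Z=\{(\mu,v):\ \mu>0,\ v\in\Omega_\mu,\ \hat\Phi(v;\mu)=0,\ \|\nabla_v\hat\Phi(v;\mu)^{-1}\|\le2\mu^{-N}\}$$

is semialgebraic and has discrete fibres.

Apply Lemma 2.3 to $\hat\Phi(\cdot;\mu_j)$ on the ball of radius $\mu_j^{2N}$ about $v^j$, with $G=\nabla_v\Phi(v^j;\mu_j)$. By (2.2), (4.1) and (4.4), $\|G^{-1}\|\,\|\nabla_v\hat\Phi-G\|=O(\mu_j^{N-2})$ on this ball, and $\|G^{-1}\hat\Phi(v^j;\mu_j)\|=O(\mu_j^{3N})$. For large $j$, the ball therefore meets the fibre of $Z$ over $\mu_j$.

By (S2) and (S3), $Z$ contains the graph of a function $\hat v(\mu)$, meromorphic in $t=\mu^{1/q}$, such that

$$\|v^j-\hat v(\mu_j)\|\le\mu_j^{2N}\quad\text{for infinitely many }j\in\mathcal J. \tag{4.5}$$

We may take $q\sigma$ to be an integer. The component $\hat x$ tends to $x^*$, and so it is analytic in $t$.

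*Return to the given problem.* Put $\mu=t^q$ and $\hat G(t)=\nabla_v\hat\Phi(\hat v(\mu);\mu)$. The inverse of $\hat G$ is meromorphic in $t$. For $\|d\|<1$, define

$$H(t,d)=\mu^{-2N}\,\hat G(t)^{-1}\,\Phi\big(\hat v(\mu)+\mu^{2N}d;\ \mu\big).$$

The map $\Phi$ is polynomial in $\zeta$ and $t$, with coefficients that are $C^\infty$ in $x$. Hence $t^aH(t,d)$ is $C^\infty$ near $t=0$ for some integer $a\ge0$.

By (2.2) and (4.4), $\Phi(\hat v+\mu^{2N}d;\mu)=\mu^{2N}\hat Gd+O(\mu^{4N-2})$. Therefore

$$H(t,d)=d+O(\mu^{N-2})\quad\text{as }t\downarrow0.$$

It follows that the $t$-derivatives of $t^aH$ of order less than $a$ vanish at $t=0$. Taylor's formula with integral remainder then shows that $H$ extends to a $C^\infty$ map with $H(0,d)=d$. The implicit function theorem provides a $C^\infty$ function $d(t)$ with $d(0)=0$ and $H(t,d(t))=0$. Thus

$$\bar v(\mu)=\hat v(\mu)+\mu^{2N}d(t)$$

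is a zero of $\Phi(\cdot;\mu)$.

*The stated properties.* Property 2 holds because $\nabla_v\Phi(\bar v;\mu)=\hat G+O(\mu^{2N-2})$. For the large indices in (4.5), $\bar v(\mu_j)$ lies within $2\mu_j^{2N}$ of $v^j$. Lemma 2.3, applied to $\Phi$ on that ball, gives $\|v^j-\bar v(\mu_j)\|\le2\mu_j^{\,j+1-N}$, and hence property 3.

These points $\bar v(\mu_j)$ are interior, by the lower bounds in Lemma 2.2 for $v^j$. No component of $(c+s,s,y,u)$ can vanish at a zero of $\Phi$, so the whole curve is interior. Lemma 2.2 now shows that $\mu\bar v(\mu)$ is bounded. Both $\mu\bar v$ and $\bar x$ are bounded quotients of $C^\infty$ functions of $t$ by powers of $t$, and so they are $C^\infty$ in $t$. This gives property 1. □

**Lemma 4.6.** *Under the assumptions of Lemma 4.5, there is a $p$ such that the run of order $p$ from $v^j$ is infinite for infinitely many $j\in\mathcal J$. These runs satisfy $\|x^k-x^*\|=O(\mu_k^{1/q})$, uniformly in $j$ and $k\ge j$.*

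**Proof.** Let $p\ge N+5$ be a multiple of $q$. Then $g(t)=t^p\bar v(t^p)$ is $C^\infty$ near zero. Let $g_r$ be its Taylor polynomial of degree $r-1$ at zero. Take a large $j$ with property 3. We show by induction that

$$\|v^k-\bar v(\mu_k)\|\le\mu_k^p\quad\text{for all }k\ge j. \tag{4.6}$$

This holds for $k=j$. Suppose that it holds for $k$.

By property 2 and (2.2), $G$ is nonsingular and $\|G^{-1}\|=O(\mu_k^{-N})$. Since $\bar v'(\mu)=O(\mu^{-2})$, we have $\|v^k-\bar v(\mu_{k,i})\|=O(\mu_k^{p-1})$. Consider the ball centred at $\bar v(\mu_{k,i})$ with $v^k$ on its boundary. The map (3.2) fixes the centre, and on the ball its derivative has norm $O(\mu_k^{p-N-3})$, which is at most $\mu_k$. Hence

$$\|v^{k,i}-\bar v(\mu_{k,i})\|\le\mu_k^T.$$

Suppose first that the exact values of $g$ were interpolated. Each component of the interpolation error would have $r$ zeros in $[0,t_k]$ and a bounded $r$-th derivative. By Rolle's theorem and repeated integration, its $l$-th derivative would be $O(t_k^{r-l})$ on $[0,t_k]$. The interpolant would thus differ from $g_r$ by $O(t_k^r)$ in the norm $|\cdot|_{t_k}$.

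The nodes are at least $t_k\mu_k^p/(pr)$ apart, so each Lagrange basis polynomial has norm $O(\mu_k^{-pr})$. The errors in the $v^{k,i}$ therefore contribute only $O(\mu_k^{T-pr})=O(t_k^r)$. Altogether,

$$|\pi_k-g_r|_{t_k}=O(t_k^r)=O(\mu_{k+1}^{p+2}). \tag{4.7}$$

Since $t_{k+1}\le t_k$, it follows that $\|v^{k+1}-\bar v(\mu_{k+1})\|=O(\mu_{k+1}^{p+1})$. For large $j$, this gives (4.6) at $k+1$.

It remains to check the tests. Condition (3.3a) follows from (4.6), (2.2) and the lower bounds in Lemma 2.2 for $\bar v$. Property 1 and (4.6) give the stated bound on $\|x^k-x^*\|$, and hence (3.3b). Finally, (4.7) at $k-1$ and $k$ gives $|\pi_k-\pi_{k-1}|_{t_k}=O(\mu_k^{p+2})$, and hence (3.3c). □

We can now state our main result.

**Theorem 4.7.** *Suppose that A1–A2 hold and that $w$ is admissible, as is true for almost every $w$. Suppose that the sequence $\{x^k\}$ generated by Algorithm 3.2 has a limit point $x^*$ such that either*

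- **(F)** *$x^*$ has finite order, or*
- **(D)** *on some ball about $x^*$, $f$ and $c$ are definable in a polynomially bounded o-minimal structure.*

*Then the inner iteration is called only finitely often, the whole sequence $\{x^k\}$ converges to $x^*$, and the conclusions of Lemma 4.4 hold. In particular,*

$$\lim_{k\to\infty}\frac{\|z^{k+1}-z^*\|}{\|z^k-z^*\|^\tau}\in(0,\infty). \tag{4.8}$$

*Exactly one of the following occurs.*

1. *$\kappa=0$. Then $\nu^k$ and $\lambda^k$ converge, and $x^*$ is a KKT point with multiplier $\lim\lambda^k$.*
2. *$0<\kappa<1$. Then $x^*$ is feasible, the error bound fails there, and $\nabla f(x^k)-J(x^k)^T\lambda^k\to0$.*
3. *$\kappa=1$. Then $x^*$ is an infeasible first-order critical point of $\vartheta^{\rm P}$.*

*Reaching $\|z^k-z^*\|\le\epsilon$ takes $\log_\tau\log(1/\epsilon)+O(1)$ factorizations and $O(\log\log(1/\epsilon))$ solves and evaluations in total, with problem-dependent constants.*

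**Proof.** Suppose that Step 1 is executed infinitely often. By (3.3b), $x^*$ is then the limit of a subsequence of the starting points $x^j$. We claim that (4.3) holds along a further subsequence.

Under (F), Lemma 4.2 gives $\|x^j-x^*\|=O(\mu_j^{\sigma/M})$.

Under (D), consider the pairs $(\mu,v)$ for which $x$ lies in the open ball, $\Phi(v;\mu)=0$ and $\nabla_v\Phi$ is nonsingular. This set is definable and has discrete fibres. By (4.1) and Lemma 2.3, its fibre over $\mu_j$ has a point within $\mu_j^{2N}$ of $v^j$ for large $j$. By (S2), infinitely many of these points lie on one graph. The $x$-components of this graph are monotone and so tend to $x^*$. Now (S1) gives (4.3).

By Lemma 4.6, some run of order $p\le j$ from one of these starting points is infinite. This contradicts our supposition. The algorithm therefore ends in an infinite run, and Lemma 4.4 applies. The limit in (4.8) is $\|d\|^{1-\tau}$.

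By (2.7), $\mu_k\nu^k\to\vartheta^{\rm P}(x^*)$, so $\kappa=1$ exactly when $x^*$ is infeasible. The three cases follow from Theorem 4.3 and (3.3a). Finally, only finitely much work precedes the infinite run, its cost per iteration is fixed, and $\log(1/\mu_k)=\tau^{k-1}\log(1/\mu_1)$. □

## 5 Treatment of parametric families

Failures of linear independence, strict complementarity and second-order nondegeneracy cannot be perturbed away, even in one-parameter families (Jongen, Jonker and Twilt, 1986). Failures of finite order can, whatever the number of parameters. This is in the spirit of the infinite-codimension theorems of Tougeron (1972). We give a direct proof.

**Theorem 5.1.** *Let $(f,c)(x;a)$ be $C^\infty$ in $(x,a)\in\mathbb R^n\times\mathbb R^\ell$. For almost every polynomial map $g:\mathbb R^n\to\mathbb R^{1+m}$ of degree at most $2(n+\ell)+1$, and for every $a$, every point has finite order for the problem with data*

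$$(f,c)(x;a)+\exp(-\|x\|^2)\,g(x).$$

*Hence, for every such problem that satisfies A2 and for almost every $w$, either $\|x^k\|\to\infty$ or the conclusions of Theorem 4.7 hold.*

**Proof.** Call $(\nabla f(x),c(x),J(x))$ the jet at $x$. By (2.3), $\chi$ is a locally Lipschitz semialgebraic function of the jet. Let $\Sigma$ be its zero set.

*The codimension of $\Sigma$ is at least $n$.* Fix the signs of the $c_i$, and let $\mathcal A$ index those that vanish. If the sign pattern is feasible, only $(\rho,\lambda_{\mathcal A})$ is free, and it is normalized. Otherwise $\rho=0$, and only $\lambda_{\mathcal A}$ is free. In either case the multipliers have at most $|\mathcal A|$ degrees of freedom. For each choice of multipliers, the jet satisfies $|\mathcal A|+n$ independent linear equations. This proves the claim.

*An unlikely event.* Put $K=n+\ell+1$, fix an integer $R$, and consider $\|g\|\le R$. For $h,\epsilon\in(0,1)$, let $B(h,\epsilon)$ be the set of $g$ for which there exist $a$ and $x_0,\dots,x_K$ with

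$$\|a\|\le R,\qquad\|x_0\|\le R,\qquad\|x_i-x_0\|=ih\quad(1\le i\le K),$$

such that the perturbed jets at $x_1,\dots,x_K$ all lie within $\epsilon$ of $\Sigma$. The configurations $(a,x_0,\dots,x_K)$ have an $\epsilon$-net of size $O(\epsilon^{-\ell-n-K(n-1)})$. Moving to a net point changes the jets by $O(\epsilon)$.

Fix a net point. Its points $x_i$ are at least $h$ apart. The polynomial

$$\prod_{1\le l\le K,\ l\ne i}\left(\frac{(x-x_l)^T(x_i-x_l)}{\|x_i-x_l\|^2}\right)^2$$

equals one at $x_i$, and vanishes with its gradient at the other $x_l$. Multiplying it by affine functions gives degree at most $2K-1$ and any value and gradient at $x_i$. Thus the linear map from $g$ to the perturbations of the $K$ jets is onto, with a right inverse bounded by a power of $1/h$.

By (S4), the set of $g$ for which all $K$ jets lie within $O(\epsilon)$ of $\Sigma$ therefore has measure $O(h^{-C}\epsilon^{Kn})$, where $C$ depends only on the dimensions. Summing over the net shows that $B(h,\epsilon)$ has measure $O(h^{-C}\epsilon)$. Take $\epsilon=h^{C+1}$ and $h=2^{-1},2^{-2},\dots$. Almost every $g$ lies in only finitely many of these sets, for every $R$.

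*Conclusion.* Fix such a $g$, any $a$ and any $x^*$. For every small dyadic $h$, one of the spheres of radii $h,\dots,Kh$ about $x^*$ has all its jets further than $h^{C+1}$ from $\Sigma$. By (S4), there is an integer $M$ such that $\chi(x)\ge\|x-x^*\|^M$ on a sequence of spheres shrinking to $x^*$.

Let $\hat\chi$ be the measure (2.3) for the Taylor polynomials of degree $M+2$ at $x^*$, so that $\chi-\hat\chi=O(\|x-x^*\|^{M+2})$. The radii $\varrho$ for which $\hat\chi\ge2\varrho^{M+1}$ on the whole sphere of radius $\varrho$ form a semialgebraic set that accumulates at zero. By (S1), this set contains all small radii. Hence $\chi(x)\ge\|x-x^*\|^{M+1}$ near $x^*$. □

The perturbation is bounded, so it preserves the sufficient condition (2.5) for A2.

## 6 An enhanced inner iteration

Finite order forces a critical point to be isolated, while (D) imposes structure on the data. A more thorough inner iteration removes both restrictions, and also ensures that the limit is a global minimizer.

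**A3** Condition (2.5) holds, and the set $\mathcal S$ of global minimizers of (1.1) is nonempty and compact. With $f^*$ the optimal value and $E(x)=\max[f(x)-f^*,0]+\vartheta^{\rm P}(x)$, there are $M\ge1$, $C$ and $\epsilon_0>0$ such that

$${\rm dist}(x,\mathcal S)^M\le C\,E(x)\quad\text{whenever }E(x)\le\epsilon_0. \tag{6.1}$$

No other structure is required of $\mathcal S$. Since $f$ is locally Lipschitz, applying (6.1) at points with $f(x)<f^*$ gives

$$f(x)\ge f^*-O\big(\vartheta^{\rm P}(x)^{1/M}\big)\quad\text{whenever }\vartheta^{\rm P}(x)\le\epsilon_0. \tag{6.2}$$

Fix a sequence $(l_k,\xi_k)$ in $\mathbb N\times\mathbb Q^n$ in which every pair occurs infinitely often.

**Algorithm 6.1: Outer iteration (global version)**

Apply Algorithm 3.2 with the following changes.

1. Successive executions of Step 1, together with their runs, use successive values of $\sigma$ from the list $1;\ 1,\frac12;\ 1,\frac12,\frac13;\ \dots$.
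2. The monotone inner iteration starts from a minimizer of $\psi(\cdot;\mu_j)$ over the finite grid $\{x\in\mu_j\mathbb Z^n:\|x\|\le j\}$.
3. To accept $v^{k+1}$, a run also requires that $\vartheta^{\rm P}(x^{k+1})\le1/k$ and that

$$f(x^{k+1})\le f(\xi_k)+\vartheta^{\rm P}(\xi_k)/\mu_{l_k}+1/l_k\quad\text{if }j\le l_k\le k. \tag{6.3}$$

The last change adds a bounded number of evaluations to each iteration.

**Theorem 6.1.** *Suppose that A1 and A3 hold. For almost every $w$, Algorithm 6.1 calls the inner iteration only finitely often, and $\{x^k\}$ converges to a global minimizer of (1.1). The rate (4.8) and the work estimates of Theorem 4.7 hold.*

**Proof.** *The centre.* The function $\eta(w)=\max_{x\in\mathcal S}(w^Tx-\frac12\|x\|^2)$ is convex and globally Lipschitz. By Alexandrov's theorem, it has a second-order expansion at almost every $w$. Fix such a $w$ that is also admissible, and put $x^\sharp=\nabla\eta(w)$ and $\Delta={\rm dist}(w,\mathcal S)$. For some $\Lambda>0$,

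$$\eta(w+b)\le\eta(w)+b^Tx^\sharp+\tfrac12\Lambda\|b\|^2\quad\text{for all }b.$$

For $x\in\mathcal S$, bound the left side below by $(w+b)^Tx-\frac12\|x\|^2$ and take $b=(x-x^\sharp)/\Lambda$. This gives

$$\|x-x^\sharp\|^2\le\Lambda\big(\|x-w\|^2-\Delta^2\big)\quad\text{for all }x\in\mathcal S. \tag{6.4}$$

In particular, $x^\sharp$ is the point of $\mathcal S$ nearest to $w$.

*The starting points.* Suppose that Step 1 is executed infinitely often. Fix $\sigma<1/(2M)$, and consider the infinitely many starting points that use it. Write $\mu=\mu_j$.

For large $j$, the grid contains a point $\xi$ within $O(\mu)$ of $x^\sharp$. Evaluating $\phi$ there with $s=\max[-c(\xi),0]+\mu e$ shows that

$$\psi(x^j;\mu)\le f^*+\tfrac12\mu^\sigma\Delta^2+O\big(\mu\log(1/\mu)\big).$$

Comparison with (2.6) gives first $\|x^j\|=O(\mu^{-\sigma/2})$, and then

$$f(x^j)-f^*+\frac{\vartheta^{\rm P}(x^j)^2}{2\mu}+\frac{\mu^\sigma}2\big(\|x^j-w\|^2-\Delta^2\big)\le O(\mu^{1/2}). \tag{6.5}$$

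Since $f$ is bounded below, $\vartheta^{\rm P}(x^j)=O(\mu^{1/2})$ and $E(x^j)=O(\mu^\sigma)$. By (6.1), ${\rm dist}(x^j,\mathcal S)=O(\mu^{\sigma/M})$. Substituting (6.2) into (6.5) gives

$$\|x^j-w\|^2\le\Delta^2+O\big(\mu^{1/(2M)-\sigma}\big).$$

Applying (6.4) to a point of $\mathcal S$ nearest to $x^j$ now shows that $\|x^j-x^\sharp\|=O(\mu_j^\gamma)$ for some $\gamma>0$.

*An infinite run.* By Lemma 4.6, for some $p$ and infinitely many such $j$, the run of order $p$ passes (3.3) forever and has $\|x^k-x^\sharp\|=O(\mu_k^{1/q})$. For large $j$, it therefore satisfies

$$\vartheta^{\rm P}(x^{k+1})\le1/k\quad\text{and}\quad f(x^{k+1})\le f^*+1/(2k)\qquad\text{for all }k\ge j.$$

If $f(\xi)+\vartheta^{\rm P}(\xi)/\mu_l<f^*$, then $\vartheta^{\rm P}(\xi)=O(\mu_l)$. So (6.2) gives

$$f(\xi)+\vartheta^{\rm P}(\xi)/\mu_l\ge f^*-O(\mu_l^{1/M})\ge f^*-1/(2l)$$

for all $\xi$ and all large $l$. For large $j$, the run thus passes (6.3) as well, which contradicts our supposition.

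*The limit.* The algorithm therefore ends in an infinite run. Lemma 4.4 gives a limit $x^*$, and the rate and work estimates follow as before. The test on $\vartheta^{\rm P}$ shows that $x^*$ is feasible. Since every pair recurs, (6.3) gives

$$f(x^*)\le f(\xi)+\vartheta^{\rm P}(\xi)/\mu_l+1/l\quad\text{for all }l\ge j\text{ and }\xi\in\mathbb Q^n.$$

Letting $\xi\to x^\sharp$ and then $l\to\infty$ gives $f(x^*)\le f^*$. □

## 7 Conclusions and limitations

For $C^\infty$ data, coercive subproblems and almost every centre, the limit-point dichotomy for the elastic method becomes convergence of the whole sequence with any prescribed Q-order, as soon as one limit point has finite order. Under A3, the same rate is available towards a global minimizer, without isolation of solutions. Some restriction on smooth data is to be expected: even in one variable, bisection is asymptotically nearly optimal for zeros of infinite multiplicity (Sikorski and Trojan, 1990).

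The results have several limitations.

- They concern a modified method and need $C^\infty$ data. At regular solutions, Theorem 4.9 of Gould et al. needs only three derivatives.
- We bound neither the order $p$ nor the work before the infinite run begins, and the method cannot certify that this run has begun.
- In Algorithm 6.1, that initial work includes grid searches whose size is exponential in $n$.
- Interpolation at clustered nodes would need extended precision in practice, and we make no claim about floating-point performance.
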